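\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\def\eps{\epsilon}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\one{{\bf 1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Eq}{Eq}

\title{A Quantitative Arrow Theorem on Every Domain\\ of Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantitative Arrow theorem says that a constitution which satisfies Independence of Irrelevant Alternatives (IIA) and is rarely intransitive is close to an IIA constitution which is always transitive. In its standard form it requires every ranking to have positive probability. We prove it for an arbitrary domain of strict rankings, with transitivity required on that domain. The voters are independent and give each ranking in the domain probability at least $\alpha$. The bound depends on $\alpha$ and on the number of alternatives, but not on the number of voters. We also show that the polynomial bound known for uniformly random rankings fails badly. If the domain restricts to a Condorcet cycle on some three alternatives, there are IIA constitutions which are $\eps$-far from all transitive IIA constitutions and have probability of paradox at most $\exp(-\eps^{-c})$.
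\end{abstract}

\section{Introduction}

There are two well-studied ways of trying to escape Arrow's Impossibility Theorem~\cite{Arrow}. One is to restrict the preferences that voters may hold, as in the work of Black~\cite{Black} and Sen~\cite{Sen}. The other is to tolerate intransitive outcomes provided they are unlikely, as in the work of Kalai~\cite{Kalai} and Mossel~\cite{Mossel12}. This paper asks what happens when the two are combined.

Let $A$ be a set of $k\ge3$ alternatives. A {\em domain} is a non-empty set $D$ of strict rankings of $A$. A {\em profile} of $n$ voters is an element $\sigma\in D^n$. A {\em constitution} $F$ assigns to each profile and each pair of alternatives a strict preference between the two. We use the following terms.
\begin{itemize}
\item {\em IIA.} The outcome for a pair $a,b$ is a function of the voters' preferences between $a$ and $b$.
\item {\em Transitivity on $D$.} The outcome $F(\sigma)$ is a ranking for every $\sigma\in D^n$. This ranking need not belong to $D$. A profile with an intransitive outcome is a {\em paradox}.
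\item {\em Anonymity.} The outcome is unchanged when the voters are permuted.
\item {\em $\alpha$-distribution on $D$.} This is a product measure $\P=\mu_1\times\dots\times\mu_n$ on $D^n$ in which every $\mu_i$ gives every element of $D$ probability at least $\alpha$.
\item {\em Condorcet triple.} This is a set of three alternatives, which can be named $a,b,c$ so that the rankings induced on it by $D$ are exactly $abc$, $bca$ and $cab$.
\end{itemize}

For the unrestricted domain, Mossel~\cite{Mossel09} listed all constitutions that satisfy IIA and Transitivity. He then proved~\cite{Mossel12} that under the uniform distribution an IIA constitution with few paradoxes is close to a member of the list. Mossel, Oleszkiewicz and Sen~\cite{MOS} extended this to i.i.d.\ voters who give all $k!$ rankings positive probability. However, as~\cite{Mossel09} points out, a theorem of this kind for one domain says nothing about smaller domains. For a general domain no list is available, and there can be many more transitive constitutions. Our first result is that the quantitative theorem holds anyway.

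\begin{Theorem}\label{thm:main}
For all $k\ge3$ and $\alpha,\eps>0$ there is $\delta>0$ with the following property. Let $D$ be any domain of strict rankings of $k$ alternatives, let $n$ be arbitrary, and let $\P$ be an $\alpha$-distribution on $D$. If $F$ satisfies IIA and has probability of paradox at most $\delta$, then there is a constitution $G$ which satisfies IIA, is transitive on $D$, and has $\P[F(\sigma)\ne G(\sigma)]\le\eps$.
\end{Theorem}

Thus every description of the transitive IIA constitutions on a domain is also an approximate description of the nearly transitive ones. As in~\cite{Mossel09,Mossel12}, Unanimity must be left out. On the unrestricted domain, the constitution which follows a fixed ranking on each pair unless all voters object is unanimous and nearly transitive, but is far from every dictator.

For uniformly random rankings and fixed $k$, Keller~\cite{Keller} showed that the best $\delta$ is of order $\eps^3$, up to lower order factors. Our second result shows that no polynomial or quasi-polynomial bound holds in Theorem~\ref{thm:main}, even for three alternatives and three rankings.

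\begin{Theorem}\label{thm:lower}
Let $D$ have a Condorcet triple, and let the voters be i.i.d.\ with a distribution $\mu$ whose support is $D$. There is $c=c(\mu)>0$ such that for every sufficiently small $\eps>0$, and every $n$ sufficiently large in terms of $\eps$ and $\mu$, some IIA constitution $F$ has the following two properties.
\begin{itemize}
\item The probability of paradox is at most $\exp(-\eps^{-c})$.
\item $\P[F(\sigma)\ne G(\sigma)]>\eps$ for every IIA constitution $G$ which is transitive on $D$.
\end{itemize}
\end{Theorem}

We compare these results with earlier work.
\begin{itemize}
\item The closest result is due to Alekseev and Filmus~\cite{AF}, who proved that approximate generalized polymorphisms of any Boolean predicate are close to exact ones. For voting, this treats i.i.d.\ voters and constitutions whose outcome usually lies {\em in $D$}. Arrow asks only that the outcome be a ranking, so the input and output predicates differ. They note that their main proof needs the two predicates to be equal.

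\item They also note that different predicates can be handled when the input predicate is monotone or ``flexible''. For strict rankings, flexibility means that for each pair of alternatives, two rankings in $D$ differ on that pair alone. This covers the full single-peaked domain, for example, but no domain with a Condorcet triple.

\item On a Condorcet triple, weighted Borda counts satisfy IIA. Exactly transitive constitutions on this domain were studied under symmetry assumptions by Maskin~\cite{Maskin} and Gendler~\cite{Gendler}. In the language of promise constraint satisfaction~\cite{BG} it is the pair of predicates (1-in-3, Not-All-Equal). Our theorems show that approximate generalized polymorphisms of this pair are close to exact ones, and that the loss is at least exponential.

\item Our passage to Gaussian space follows~\cite{Mossel12}, and we use the robust form of Borell's inequality due to Mossel and Neeman~\cite{MN}. The use of a regularity lemma together with a random restriction follows~\cite{AF}, and we iterate the lemma as in~\cite{AFKS}. The main additional task is to correct many interacting weighted counts at once, so that they become consistent on every profile.
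\end{itemize}

The same tools identify the domains on which an anonymous constitution can avoid paradoxes while leaving every comparison in doubt.

\begin{Theorem}\label{thm:anon}
Let the voters be i.i.d.\ with a distribution whose support is a domain $D$ of strict rankings. The following are equivalent.
\begin{itemize}
\item[(i)] There are $c>0$ and anonymous IIA constitutions $F_n$, for infinitely many $n$, whose probability of paradox tends to $0$ and which rank $a$ above $b$ with probability at least $c$ for all $a\ne b$.
\item[(ii)] No pair is ordered in the same way by all rankings in $D$, and every triple either is a Condorcet triple or has a member which no ranking in $D$ places between the other two.
\end{itemize}
If (ii) holds then the $F_n$ can be chosen transitive on $D$.
\end{Theorem}

Finally we consider ties. Call a set $D$ of weak orders {\em separated} if, for all distinct $a,b,c$, the $a$ vs.\ $b$ and $b$ vs.\ $c$ comparisons either determine each other on $D$, or have no non-constant function on $D$ in common. Examples are the set of all weak orders, whose transitive IIA constitutions were described by Mossel and Tamuz~\cite{MT}, and the set of weak orders with at most two indifference classes, which is the domain of approval voting.

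\begin{Theorem}\label{thm:ties}
Theorem~\ref{thm:main} also holds for separated sets $D$ of weak orders, where constitutions may declare ties and an outcome is transitive if it is a weak order.
\end{Theorem}

\section{A Proof of the Stability Theorem}

The proof of Theorem~\ref{thm:main} has three steps. We first study three candidates when no voter is influential. We then treat any number of candidates when no voter is influential. Last, we remove the assumption on influences. The last step replaces each pair of alternatives by many copies, so we work from the start with general systems of constraints.

\subsection{Preliminaries}

Fix a finite set $\Omega$ and $\alpha>0$. Throughout, $\P$ is an $\alpha$-distribution on $\Omega$ and profiles are written $\omega\in\Omega^n$. A {\em signal} $s$ is a partition of $\Omega$, and $s(\omega_i)$ is the part containing $\omega_i$. A function on $\Omega^n$ is {\em $s$-measurable} if it depends only on $s(\omega_1),\dots,s(\omega_n)$. Let $H$ be the space of real functions on $\Omega$ modulo constants, and let $H_s\subseteq H$ consist of the functions of $s$. Signals $s,t$ are {\em disjoint} if $H_s\cap H_t=\{0\}$.

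For voter $i$ we identify $H$ with the functions of $\mu_i$-mean zero. The norms $\Var_{\mu_i}^{1/2}$ on $H$ are all equivalent, with constants depending only on $\Omega$ and $\alpha$. By compactness there is $\rho_0<1$ such that for disjoint $s,t$, all correlations between $H_s$ and $H_t$ under any $\mu_i$ are at most $\rho_0$.

A {\em system} consists of:
\begin{itemize}
\item a finite set $V$ of variables, partitioned into {\em blocks};
\item a signal $s_b$ for each block $b$, also written $s_v$ for $v\in b$;
\item a set of {\em clauses} $(e_1v_1,e_2v_2,e_3v_3)$, where $e_j\in\{-1,1\}$ and $v_j\in V$.
\end{itemize}
We require that {\em distinct blocks which meet a common clause have disjoint signals}. A {\em rule} is a family $F=(f_v)_{v\in V}$ of $s_v$-measurable functions $f_v:\Omega^n\to\{-1,1\}$. It satisfies a clause at $\omega$ if the three numbers $e_jf_{v_j}(\omega)$ are not all equal. It {\em fails} at $\omega$ if some clause is not satisfied. We will prove the following.

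\begin{Theorem}\label{thm:system}
For every system and all $\alpha,\eps>0$ there is $\delta>0$ such that, for all $n$ and all $\alpha$-distributions, every rule which fails with probability at most $\delta$ agrees with probability at least $1-\eps$ with a rule which never fails.
\end{Theorem}

We write $F_b=(f_v)_{v\in b}$. An element $r\in\{-1,1\}^b$ is a {\em pattern}, and the functions $\one\{F_b=r\}$ are the {\em pattern indicators} of $F$.

Every function $h$ on $\Omega^n$ has an orthogonal (Efron--Stein) decomposition $h=\sum_{S\subseteq[n]}h_S$, where $h_S$ depends only on the voters in $S$ and has mean zero in each of them. If $h$ is $s$-measurable, so is each $h_S$. Norms of random variables are $L^2$ norms. Put $h^{\le d}=\sum_{|S|\le d}h_S$ and
\[
I_i(h)=\sum_{S\ni i}2^{-|S|}\|h_S\|^2,\qquad I(h)=\max_iI_i(h),
\]
with $I(h)=0$ if there are no voters. Note that $I^{1/2}$ is a seminorm. Let $\cL$ be the space of sums $\sum_ip_i(\omega_i)$ with each $p_i$ of mean zero, and let $\cL_s$ consist of its $s$-measurable elements.

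Several statements below concern sequences, whose index we suppress. Along a sequence, $\Omega$, $\alpha$ and the signals are fixed, while $n$, the $\mu_i$ and the functions may vary. A sequence $h$ is {\em diffuse} if $I(h)\to0$. If $\ell\in\cL$ is diffuse then its summands tend to $0$ uniformly, because all atoms are at least $\alpha$. So the multivariate central limit theorem applies to any fixed number of diffuse elements of $\cL$ of bounded norm.

We will use the polynomial
\begin{equation}\label{eq:Eq}
\Eq(x,y,z)=xyz+(1-x)(1-y)(1-z)=1-x-y-z+xy+yz+zx.
\end{equation}
On $\{0,1\}^3$ it is the indicator that $x=y=z$. As in~\cite{Kalai}, the point is that it has no cubic term.

\subsection{Gaussian Tools}

Let $\Phi$ be the standard normal distribution function. Standard Gaussian vectors $X,Y\in\R^m$ are {\em $\rho$-correlated} if they are jointly Gaussian with $\E XY^{T}=\rho\,{\rm Id}$. For $m=1$ let $\Lambda_\rho(a,b)=\P[X+\Phi^{-1}(a)>0,\ Y+\Phi^{-1}(b)>0]$.

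\begin{Theorem}[Borell~\cite{Borell}; Mossel and Neeman~\cite{MN}]\label{thm:borell}
Fix $-1<\rho<0$. Let $X,Y\in\R^m$ be $\rho$-correlated and let $f,g:\R^m\to[0,1]$. Then $\E f(X)g(Y)\ge\Lambda_\rho(\E f,\E g)$. Moreover, suppose that along a sequence, with $m$ arbitrary, we have $\E f\to\Phi(t)$ and $\E g\to\Phi(t')$ for real $t,t'$, and the difference between the two sides tends to $0$. Then there are unit vectors $w$ with
\[
\E\big|f(X)-\one\{\langle w,X\rangle+t>0\}\big|\to0,\qquad
\E\big|g(Y)-\one\{\langle w,Y\rangle+t'>0\}\big|\to0.
\]
\end{Theorem}

For indicator functions this follows from Theorems 1.1 and 1.4 of~\cite{MN}, the latter applied to $f$ and $1-g(-\,\cdot)$. That theorem gives approximations by $\Phi$ of two parallel affine functions, and rounding these at $1/2$ at most doubles their distance from an indicator. The case of $[0,1]$-valued functions follows because, for fixed $m$, they are weak limits in $L^2$ of indicators. The quantity $\E f(X)g(Y)$ passes to the limit since the noise operator is compact. The distances to half-spaces pass to the limit uniformly, since they are affine in $f$ and the indicators of half-spaces form a relatively compact set.

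Say that jointly Gaussian vectors $U,W$ {\em have correlation at most $\rho$} if this is true of every linear function of $U$ and every linear function of $W$. It is standard that Hermite components of degree $d$ of functions of $U$ and of $W$ then have correlation at most $\rho^d$. In particular any square-integrable functions of $U$ and of $W$ have correlation at most $\rho$.

\begin{Lemma}\label{lem:two}
For $0<\rho<1$ and $0<a<1$ there is $c(a,\rho)>0$ such that if $U,W$ have correlation at most $\rho$, and $f(U),g(W)$ take values in $[0,1]$ and have means at least $a$, then $\E f(U)g(W)\ge c(a,\rho)$.
\end{Lemma}

\begin{proof}
After linear changes of variables and the addition of independent coordinates, $U,W$ are standard vectors of the same dimension and $\E UW^T$ is diagonal with entries $\rho_i\in[0,\rho]$. We may write $W_i=(\rho_i/\rho)W_i'+(1-\rho_i^2/\rho^2)^{1/2}N_i$, where $U,W'$ are $\rho$-correlated and $N$ is an independent standard vector. Average $g$ over $N$ and apply Theorem~\ref{thm:borell} to $U$ and $-W'$. This gives the bound $\Lambda_{-\rho}(a,a)$.
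\end{proof}

Let $(\ell^*)_{\ell\in\cL}$ be a centered Gaussian family, linear in $\ell$, with the same covariances as $\cL$. Send $1$ to $1$, and send a product of mean-zero functions of distinct voters to the product of their Gaussian versions. This extends $\ell\mapsto\ell^*$ to a linear isometry $h\mapsto h^*$ on all functions on $\Omega^n$. It maps $h_S$ to a Hermite component of degree $|S|$, and $s$-measurable functions to functions of $\cL_s^*$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz~\cite[Section 3]{MOO} in the following form. Let $\zeta(x)$ be the squared distance from $x$ to $[0,1]$. If $Q$ is a diffuse sequence of bounded degree with $\|Q\|\le1$, then $\E\zeta(Q)-\E\zeta(Q^*)\to0$.

\begin{Lemma}\label{lem:transfer}
Let $h$ be a diffuse sequence of $s$-measurable functions with values in $[0,1]$. There are $[0,1]$-valued functions $\tilde h$ of $\cL_s^*$ whose Hermite expansions satisfy
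\begin{equation}\label{eq:transfer}
\|\tilde h^{\le d}-(h^{\le d})^*\|\to0\qquad\mbox{for every fixed }d.
\end{equation}
If $g$ is another such sequence, with a signal disjoint from $s$, then $\E hg-\E\tilde h\tilde g\to0$. In particular, if $\E h$ and $\E g$ are bounded away from $0$, then $\liminf\E hg>0$.
\end{Lemma}

\begin{proof}
Fix $0<\gamma<1$ and an integer $M$. The function $\sum_S(1-\gamma)^{|S|}h_S$ is an average of $h$, so it takes values in $[0,1]$. Its part $Q$ of degree at most $M$ therefore has $\E\zeta(Q)\le(1-\gamma)^{2M}$. Let $\tilde h$ be $Q^*$ truncated to $[0,1]$. By the invariance principle, $\|\tilde h-Q^*\|\le(1-\gamma)^M+o(1)$. So for $d\le M$ the norm in~(\ref{eq:transfer}) is at most $d\gamma+(1-\gamma)^M+o(1)$. Taking $\gamma=M^{-1/2}$ and letting $M\to\infty$ slowly enough gives~(\ref{eq:transfer}).

The components of degree above $d$ contribute at most $\rho_0^d$ in absolute value to each of $\E hg$ and $\E\tilde h\tilde g$. The remaining contributions differ by $o(1)$, by~(\ref{eq:transfer}). This proves the second claim, and the third follows from Lemma~\ref{lem:two}.
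\end{proof}

\subsection{Rare Paradoxes and Small Influences Imply Weighted Counts}

We start with the Gaussian analogue of the uniform distribution on a Condorcet triple.

\begin{Lemma}\label{lem:sym}
Let $Z^1,Z^2,Z^3\in\R^m$ be jointly Gaussian standard vectors which are pairwise $(-\frac12)$-correlated, so that their sum is $0$. Suppose that along a sequence $g_j:\R^m\to[0,1]$ satisfy $\E g_j\to\Phi(t_j)$ with $t_j$ real, and $\E\Eq(g_1(Z^1),g_2(Z^2),g_3(Z^3))\to0$. Then $t_1+t_2+t_3=0$, and there are unit vectors $w$ such that
\[
\E\big|g_j(Z^j)-\one\{\langle w,Z^j\rangle+t_j>0\}\big|\to0,\qquad j=1,2,3.
\]
\end{Lemma}

\begin{proof}
By~(\ref{eq:Eq}) and Theorem~\ref{thm:borell},
\[
0\ge1-\sum_j\Phi(t_j)+\sum_{j<l}\Lambda_{-1/2}(\Phi(t_j),\Phi(t_l)).
\]
The right side is the probability that the three numbers $Z^j_1+t_j$ have the same sign. So this probability is $0$, and all three uses of Borell's inequality are asymptotically tight. The three numbers have a positive density on the plane where their sum is $\sum t_j$, and hence $\sum t_j=0$. Now apply the second part of Theorem~\ref{thm:borell} to $g_1,g_2$ and to $g_1,g_3$. The two resulting unit vectors differ by $o(1)$, since both define half-spaces which approximate $g_1$.
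\end{proof}

The next theorem is our main tool for a single clause.

\begin{Theorem}\label{thm:tech}
Let $s_1,s_2,s_3$ be pairwise disjoint signals. Let $h_j$ be diffuse sequences of $s_j$-measurable $\{0,1\}$-valued functions with $\E h_j\to a_j$ and $\P[h_1=h_2=h_3]\to0$. Then one of the following holds.
\begin{itemize}
\item[(a)] One of the $a_j$ is $0$ and another is $1$.
\item[(b)] All $a_j$ lie in $(0,1)$. Along a subsequence there are diffuse $\ell_j\in\cL_{s_j}$, whose norms have finite positive limits, and real constants $\theta_j$ such that
\[
\ell_1+\ell_2+\ell_3=0,\qquad\theta_1+\theta_2+\theta_3=0,\qquad
\P\big[h_j\ne\one\{\ell_j+\theta_j>0\}\big]\to0.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
If $a_1=1$ then $\E h_2h_3\to0$, so $a_2=0$ or $a_3=0$ by Lemma~\ref{lem:transfer}. The other cases with some $a_j\in\{0,1\}$ are symmetric. So assume that all $a_j$ lie in $(0,1)$. By~(\ref{eq:Eq}) and Lemma~\ref{lem:transfer}, $\E\Eq(\tilde h_1,\tilde h_2,\tilde h_3)\to0$.

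\medskip\noindent{\em Step 1: coordinates.}
Call $(p^1,p^2,p^3)\in H_{s_1}\times H_{s_2}\times H_{s_3}$ a {\em relation} if its sum is $0$. By disjointness, a relation with one zero entry is zero. Choose a basis $(p^1_r,p^2_r,p^3_r)_r$ of the space of relations. For each $j$ the $p^j_r$ are then linearly independent, and we complete them by elements $q^j_u$ to a basis of $H_{s_j}$. The list of all $p^1_r,p^2_r,q^1_u,q^2_u,q^3_u$ is linearly independent. Indeed, a dependence is a relation whose third entry lies both in the span of the $p^3_r$ and in the span of the $q^3_u$. That entry vanishes, hence so does the relation, and hence so do all coefficients.

Let $X^j$ be the vector of all $p^j_r(\omega_i)^*$, let $Y^j$ be the vector of all $q^j_u(\omega_i)^*$, and put $U^j=(X^j,Y^j)$. Then $\tilde h_j$ is a function of $U^j$, and $X^1+X^2+X^3=0$. The covariance matrix of $(X^1,X^2,Y^1,Y^2,Y^3)$ is block diagonal over the voters, so its spectrum lies in a fixed compact subinterval of $(0,\infty)$. Therefore, for a small constant $c_0>0$, we can realize these vectors as
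\[
U^j=W^j+c_0(Z^j,N^j),\qquad W^j=(\bar X^j,\bar Y^j),\qquad \bar X^1+\bar X^2+\bar X^3=0.
\]
Here $Z=(Z^1,Z^2,Z^3)$ is as in Lemma~\ref{lem:sym}, the $N^j$ are standard Gaussian vectors, $W=(W^1,W^2,W^3)$ is Gaussian, and $W,Z,N^1,N^2,N^3$ are independent. For small $c_0$ the covariance of $(\bar X^1,\bar X^2,\bar Y^1,\bar Y^2,\bar Y^3)$ also has spectrum bounded away from $0$ and $\infty$. Consequently there is a constant $\rho<1$ such that the pair $W^1,W^2$ and each pair $W^j,U^j$ have correlation at most $\rho$.

\medskip\noindent{\em Step 2: conditioning on $W$.}
Put $g_j=\E[\tilde h_j\mid W^j,Z^j]$ and $\Phi(t_j)=\E[\tilde h_j\mid W^j]$. The random variables $t_j$ are tight. To see this, note that the event $B=\{\Phi(t_j)<c\}$ satisfies $\E\one_B\tilde h_j\le c$. By Lemma~\ref{lem:two} its probability must be small when $c$ is small, uniformly along the sequence. The same argument applies to $1-\tilde h_j$.

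Since $\Eq$ is multilinear and the $N^j$ are independent, $\E\Eq(g_1,g_2,g_3)\to0$. If there were no non-zero relations we would have $g_j=\Phi(t_j)$, and this would contradict tightness. So the $Z^j$ have positive dimension.

Lemma~\ref{lem:sym} concerns arbitrary sequences, so it holds uniformly for $t_j$ in a bounded set, and we may apply it conditionally on $W$. Let $w_j$ be the unit vector in the direction of $\E[g_jZ^j\mid W^j]$, or a fixed unit vector if this is zero. For the indicator of a half-space this direction is the inner normal, and by Bessel's inequality it is stable under small $L^2$ perturbations when the threshold is bounded. We conclude that $t_1+t_2+t_3\to0$ and $|w_j-w_l|\to0$ in probability, and that
\begin{equation}\label{eq:cond}
\E\big|g_j-\one\{\langle w_j,Z^j\rangle+t_j>0\}\big|\to0.
\end{equation}

\medskip\noindent{\em Step 3: the half-spaces do not depend on $W$.}
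The vector $w_j$ is a function of $W^j$. Summing over coordinates,
\[
\E|w_1-w_2|^2\ge(1-\rho)\big(\E|w_1-\E w_1|^2+\E|w_2-\E w_2|^2\big).
\]
So there are deterministic unit vectors $w$ with $|w_j-w|\to0$ in probability for all $j$. Define $\ell_j\in\cL_{s_j}$ by $\ell_j^*=\langle w,X^j\rangle$. These sum to $0$, and their norms are bounded away from $0$ and $\infty$. Let $\psi_j=c_0t_j-\langle w,\bar X^j\rangle$, a function of $W^j$. The $\psi_j$ are tight, and their sum tends to $0$ in probability.

In~(\ref{eq:cond}) we may replace $w_j$ by $w$. We may also replace $g_j$ by $\tilde h_j$, since $|x-y|$ is affine in $x\in[0,1]$ when $y\in\{0,1\}$. This gives
\begin{equation}\label{eq:psi}
\E\big|\tilde h_j-\one\{\ell_j^*+\psi_j>0\}\big|\to0.
\end{equation}
Pass to a subsequence on which the norms $\|\ell_j\|$ and the laws of the $\psi_j$ converge. Suppose that the limit law of $\psi_j$ is not a point mass. Then there are $x<y$ such that $\P[\psi_j<x]$ and $\P[\psi_j>y]$ are eventually bounded away from $0$. So is the probability of $B=\{-y<\ell_j^*<-x\}$. The left side of~(\ref{eq:psi}) is at least
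\[
\E\big[\one_B(1-\tilde h_j)\one\{\psi_j>y\}\big]+\E\big[\one_B\tilde h_j\one\{\psi_j<x\}\big].
\]
Both $\one_B(1-\tilde h_j)$ and $\one_B\tilde h_j$ are functions of $U^j$, and one of them has mean at least $\P[B]/2$. Lemma~\ref{lem:two} now contradicts~(\ref{eq:psi}). Hence $\psi_j$ tends in probability to a constant $\theta_j$. These constants sum to $0$, and~(\ref{eq:psi}) holds with $\theta_j$ in place of $\psi_j$.

\medskip\noindent{\em Step 4: return to the voters.}
The degree one part of $\one\{\ell_j^*+\theta_j>0\}$ is a multiple of $\ell_j^*$, with a coefficient that has a positive limit. By~(\ref{eq:transfer}), $\ell_j$ is within $o(1)$ of a constant multiple of the degree one part of $h_j$. So $\ell_j$ is diffuse. Using~(\ref{eq:transfer}), then~(\ref{eq:psi}), and then the central limit theorem with bounded second moments, we get
\[
\E h_j(\ell_j+\theta_j)=\E\tilde h_j(\ell_j^*+\theta_j)+o(1)=\E(\ell_j^*+\theta_j)_++o(1)=\E(\ell_j+\theta_j)_++o(1).
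\]
The last expectation minus the first is the integral of $|\ell_j+\theta_j|$ over the event $h_j\ne\one\{\ell_j+\theta_j>0\}$. The limit law of $\ell_j+\theta_j$ has no atom at $0$, so the probability of this event tends to $0$.
\end{proof}

\subsection{Small Influences, Any Number of Candidates}

We now repair rules with small influences. Some variables will be replaced by weighted counts. For the others it is enough to restrict the patterns that may occur.

\begin{Proposition}\label{prop:round}
For every system, $\alpha>0$ and $0<\eta\le1/4$ there is $\tau>0$ with the following property. Let $F$ be a rule which fails with probability at most $\tau$ and whose pattern indicators all have $I\le\tau$. Then there are sets of patterns $R_b\subseteq\{-1,1\}^b$, a set $V_0\subseteq V$, and $s_v$-measurable functions $g_v:\Omega^n\to\{-1,1\}$ for $v\in V_0$, which satisfy (1)--(3) below. Here a pattern $r$ of $b$ is called {\em admissible at $\omega$} if $r\in R_b$ and $r_v=g_v(\omega)$ for all $v\in b\cap V_0$.
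\begin{itemize}
\item[(1)] At every $\omega\in\Omega^n$ every block has an admissible pattern, and every choice of admissible patterns satisfies all clauses.
\item[(2)] $\P[F_b\notin R_b]\le\eta$ for every block $b$.
\item[(3)] For every $v\in V_0$ and every $f:\Omega^n\to\{-1,1\}$,
\[
\P[f\ne g_v]\le3\eta+\eta^{-1}\|(f-f_v)^{\le1}\|.
\]
\end{itemize}
\end{Proposition}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $\tau\to0$. We pass to subsequences finitely many times and show that the conclusion eventually holds.

We may assume that each $\P[F_b=r]$ converges. Let $R_b$ consist of the patterns for which the limit is positive. Then (2) eventually holds.

Call a clause {\em safe} if every choice of patterns from the sets $R_b$ satisfies it. A clause inside one block is safe, because the failure probability tends to $0$. A clause meeting exactly two blocks $b,b'$ is also safe. Indeed, by Lemma~\ref{lem:transfer} any $r\in R_b$ and $r'\in R_{b'}$ occur together with probability bounded away from $0$. To a clause meeting three blocks we apply Theorem~\ref{thm:tech} with $h_j=\one\{e_jf_{v_j}=1\}$. In case (a) the clause is safe. In case (b) we call it {\em live}. Let $V_0$ be the set of variables in live clauses. If $V_0$ is empty we are done.

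For each $v\in V_0$, Theorem~\ref{thm:tech} gives, after rescaling, a constant $\theta_v$ and a diffuse $\ell_v\in\cL_{s_v}$ with
\[
\|\ell_v\|\to1,\qquad\P[f_v\ne\sgn(\ell_v+\theta_v)]\to0.
\]
By the central limit theorem in two dimensions, these conditions determine $\theta_v$ exactly and $\ell_v$ up to $o(1)$ in norm. So it does not matter which live clause was used to define them. It follows that each live clause has constants $\lambda_1,\lambda_2,\lambda_3>0$ with
\begin{equation}\label{eq:live}
\sum_j\lambda_je_j\theta_{v_j}=0,\qquad\Big\|\sum_j\lambda_je_j\ell_{v_j}\Big\|\to0.
\end{equation}
We may assume that the covariance matrix of $(\ell_v)_{v\in V_0}$ tends to a matrix $\Sigma$. Let $T\subseteq\R^{V_0}$ be the range of $\Sigma$. A vector $c$ lies in $T^\perp$ exactly when $\|\sum_vc_v\ell_v\|\to0$.

We next make all these approximate relations exact. Fix a basis of $T^\perp$, and consider the linear map on $\prod_{v\in V_0}H_{s_v}$ which sends $(p_v)$ to the list of sums $\sum_vc_vp_v\in H$, for $c$ in the basis. This is a fixed map between finite dimensional spaces. So the distance of a point from its kernel is at most a constant times the norm of its image. Apply this to the summands of $(\ell_v)$ belonging to each voter, and add the squared distances. We obtain $\ell_v'\in\cL_{s_v}$ with
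\[
\|\ell_v'-\ell_v\|\to0,\qquad(\ell_v'(\omega))_{v\in V_0}\in T\quad\mbox{for every }\omega\in\Omega^n.
\]
No coordinate vanishes identically on $T$, since $\Sigma_{vv}=1$. By avoiding finitely many hyperplanes in $T$, we can choose vectors $y\in T$ tending to $0$ such that none of the functions
\[
L_v=\ell_v'+\theta_v+y_v
\]
vanishes anywhere on $\Omega^n$. Put $g_v=\sgn L_v$. Then $\P[f_v\ne g_v]\to0$.

We check (1). By~(\ref{eq:live}), every live clause has $\sum_j\lambda_je_jL_{v_j}(\omega)=0$ at every $\omega$. The three terms are non-zero, so their signs are not all equal. The other clauses are safe. It remains to show that admissible patterns exist. Let $\mathcal S$ be the set of sign vectors of those points of $\theta+T$ which have no zero coordinate. This finite set does not change along the sequence, and it contains $(g_v(\omega))_{v\in V_0}$ for every $\omega$. The vector $(L_v)$ converges in law to a Gaussian vector whose support is $\theta+T$. Each element of $\mathcal S$ is attained on a non-empty open subset of this support. So it is the value of $(g_v)_{v\in V_0}$, and hence of $(f_v)_{v\in V_0}$, with probability eventually bounded away from $0$. Its restriction to $b\cap V_0$ therefore extends to a pattern in $R_b$.

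We check (3). Let $L=L_v/\|L_v\|$, which converges in law to $(Z+\theta_v)/(1+\theta_v^2)^{1/2}$ for a standard normal $Z$. This limit lies in $[-\eta,\eta]$ with probability at most $2\eta$. For $|\theta_v|\le1$ this follows by bounding the normal density by its maximum. For $|\theta_v|>1$ the relevant interval for $Z$ has length at most $2\sqrt2\,\eta|\theta_v|$ and distance at least $|\theta_v|/2$ from $0$, and $|\theta_v|e^{-\theta_v^2/8}<5/4$. Since $L$ has degree one and norm one,
\[
2\eta\,\P[f\ne g_v,\ |L|>\eta]\le\E(g_v-f)L\le\|g_v-f_v\|+\|(f_v-f)^{\le1}\|.
\]
As $\|g_v-f_v\|\to0$, (3) eventually holds for all $f$.
\end{proof}

\subsection{General Proof}

For $K\subseteq[n]$ and $\kappa\in\Omega^K$, let $h^\kappa$ be the function of the other voters obtained by fixing $\omega_K=\kappa$. A random $\kappa$ has the distribution of $\omega_K$. Define
\[
\Psi_h(K)=\sum_S2^{-|S\setminus K|}\|h_S\|^2.
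\]
This is increasing in $K$, and lies in $[0,1]$ if $h$ does. The following regularity lemma is a version of that of Jones~\cite{Jones}; see also~\cite{AF}.

\begin{Lemma}\label{lem:reg}
Given $\tau>0$ and $M$ functions $h:\Omega^n\to[0,1]$, there is a set $K$, of size bounded in terms of $M,\tau,|\Omega|$, such that with probability at least $1-\tau$ all of them satisfy $I(h^\kappa)\le\tau$.
\end{Lemma}

\begin{proof}
For $S'$ disjoint from $K$ we have $\E_\kappa\|(h^\kappa)_{S'}\|^2=\sum_{S:\,S\setminus K=S'}\|h_S\|^2$. Hence for $K\subsetneq K'$,
\[
\Psi_h(K')-\Psi_h(K)=\E_\kappa\big[\Psi_{h^\kappa}(K'\setminus K)-\Psi_{h^\kappa}(\emptyset)\big]\ge\E_\kappa\max_{i\in K'\setminus K}I_i(h^\kappa).
\]
Start from $K=\emptyset$. If $K$ is not as required, then for each bad $\kappa$ add one voter $i$ with $I_i(h^\kappa)>\tau$ for some $h$. This adds at most $|\Omega|^{|K|}$ voters and raises $\sum_h\Psi_h$ by at least $\tau^2$. So the process stops within $M/\tau^2$ rounds.
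\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
Assume $\eps<1$. Let $M=\sum_b2^{|b|}$ be the number of pattern indicators. Put $\eta=\eps/(6|V|)$, and choose $\beta>0$ with $4\sqrt{8M\beta}\le\eta^2$.

For a set $J$ of voters define the {\em lifted system} as follows. Its variables are the pairs $(v,\xi)$, where $\xi$ is a possible value of $s_v(\omega_J)=(s_v(\omega_i))_{i\in J}$. Its blocks are the pairs $(b,\xi)$, with signal $s_b$. For each original clause and each $\omega_J\in\Omega^J$ it has the clause obtained by replacing $v_j$ by $(v_j,s_{v_j}(\omega_J))$. Two variables of this clause lie in the same lifted block if the original ones lie in the same block, so this is a system. It depends only on $j=|J|$. Let $\tau_j\le1/4$ be given by Proposition~\ref{prop:round} for this system and $\eta$.

Let $F$ be a rule which fails with probability at most $\delta$. Define $\emptyset=J_0\subseteq J_1\subseteq\cdots$ recursively. Given $J_t$, consider all restrictions of the pattern indicators by {\em all} elements of $\Omega^{J_t}$. Apply Lemma~\ref{lem:reg} to them with $\tau=\tau_{|J_t|}$, and add the resulting set of voters to get $J_{t+1}$. For some $t\le M/\beta$ the sets $J=J_t$ and $K=J_{t+1}$ satisfy
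\begin{equation}\label{eq:increment}
\sum_h\big(\Psi_h(K)-\Psi_h(J)\big)\le\beta,
\end{equation}
where $h$ runs over the pattern indicators of $F$. We have $|J|\le j_0$ for a number $j_0$ which depends only on the system, $\alpha$ and $\eps$. We take
\[
\delta=\min_{j\le j_0}\alpha^j\tau_j/4.
\]

Write a profile as $(\omega_J,\kappa,z)$, where $\kappa$ lists the voters of $K\setminus J$ and $z$ those outside $K$. Each $\kappa$ defines a rule $\hat F^\kappa$ for the lifted system, with voters $[n]\setminus K$. Its function for the variable $(v,s_v(\omega_J))$ is $f_v(\omega_J,\kappa,\cdot)$. For an independent copy $\kappa'$ of $\kappa$, let
\[
\Delta(\omega_J,\kappa,\kappa')=\sum_h\big\|\big(h(\omega_J,\kappa,\cdot)-h(\omega_J,\kappa',\cdot)\big)^{\le1}\big\|.
\]
The expected square of the term belonging to $h$ is $2\sum\|h_S\|^2$, summed over the sets $S$ which meet $K\setminus J$ and have $|S\setminus K|\le1$. Each such set contributes at least $\|h_S\|^2/4$ to~(\ref{eq:increment}). Hence $\E\Delta\le\sqrt{8M\beta}$.

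Each of the following holds with probability at least $3/4$ over $\kappa$.
\begin{itemize}
\item All pattern indicators of $\hat F^\kappa$ have $I\le\tau_{|J|}$. This is by the choice of $K$.
\item $\hat F^\kappa$ fails with probability at most $\tau_{|J|}$. Indeed, by a union bound over $\omega_J$, its expected failure probability is at most $\alpha^{-|J|}\delta$.
\item $\E[\Delta\mid\kappa]\le\eta^2$. This is by Markov's inequality.
\end{itemize}
Fix a $\kappa$ with all three properties, and apply Proposition~\ref{prop:round} to $\hat F^\kappa$.

We define $G$ at an arbitrary profile $\omega=(\omega_J,\kappa',z)$. For a block $b$ let $\xi=s_b(\omega_J)$. If $F_b(\omega)$ is admissible at $z$ for the lifted block $(b,\xi)$, put $G_b(\omega)=F_b(\omega)$. Otherwise let $G_b(\omega)$ be the lexicographically first admissible pattern. Everything used in this definition is $s_b$-measurable, so $G$ is a rule. By (1) it is well defined and never fails.

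Finally, condition on $\omega_J$ and $\kappa'$. The degree zero parts are included in $\Delta$, so by (2) the probability that $F_b(\omega)\notin R_{(b,\xi)}$ is at most $\eta+\Delta$. Each $f_v$ is a signed sum of distinct pattern indicators. So if $(v,\xi)\in V_0$, then by (3) the probability that $f_v(\omega)\ne g_{(v,\xi)}(z)$ is at most $3\eta+\Delta/\eta$. Outside these events $F$ and $G$ agree. Averaging over $\omega_J,\kappa'$ and summing over blocks and variables,
\[
\P[F\ne G]\le|V|(\eta+\eta^2)+4|V|\eta\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ties}]
Take $\Omega=D$. The signal of a pair of alternatives is the partition of $D$ according to how the pair is compared. In both cases blocks will be the classes of variables with equal signals. There are finitely many $D$ for each $k$, so it suffices to express transitivity as a system.

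For Theorem~\ref{thm:main}, use one variable $v_{ab}=-v_{ba}$ for each pair, and the clauses $(v_{ab},v_{bc},v_{ca})$. A tournament is transitive exactly when it has no cyclic triple, that is, when these clauses hold. Each signal has at most two parts, so $\dim H_s\le1$ and distinct signals are disjoint. Rules for this system are the same as IIA constitutions.

For Theorem~\ref{thm:ties}, use a variable $v_{ab}$ for each ordered pair, with value $1$ when $a$ is weakly preferred to $b$. Add a variable $o$ whose signal has one part, and put $f_o=1$. Take the clauses $(v_{ab},v_{bc},-v_{ac})$ and $(v_{ab},v_{ba},-o)$. When $o=1$ they say that the relation is transitive, negatively transitive and complete, that is, a weak order. This is a system because $D$ is separated. In the rule given by Theorem~\ref{thm:system} the value of $o$ is constant, and it equals $1$ if $\eps<1$.
\end{proof}

\section{The Lower Bound}

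We now prove Theorem~\ref{thm:lower}. Let $a,b,c$ be a Condorcet triple. Let $x_i,y_i,z_i\in\{0,1\}$ indicate that voter $i$ prefers $b$ to $a$, $c$ to $b$, and $a$ to $c$, respectively. Exactly one of the three equals $1$. Denote their means by $p_1,p_2,p_3>0$ and their standard deviations by $\nu_1,\nu_2,\nu_3$. On the triple, an IIA constitution consists of three $\pm1$-valued functions $f(x),g(y),h(z)$, and a paradox occurs when they are equal. Our constitution will put all other alternatives below the triple in a fixed order.

By Theorem~\ref{thm:tech}, the thresholds of three consistent weighted counts satisfy a linear equation. We build $O(L)$ such equations which have an approximate solution with error $O(2^{-L})$ and no exact solution near it. We then let $O(\log L)$ voters choose which equation is tested.

A {\em flow} on a graph will mean any antisymmetric real function on its directed edges. For a closed walk $C$, we write $\theta(C)$ for the sum of the flow $\theta$ along $C$. A flow is {\em closed} if its sum around every triangle is $0$. The following graph comes from the mapping telescope of the doubling map of the circle.

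\begin{Lemma}\label{lem:graph}
For every $L\ge2$ there is a tripartite graph $\Gamma$ with $O(L)$ vertices and bounded degrees, in which every edge lies in a triangle, with a closed walk $C$ of length $6$ and a flow $\theta$, such that:
\begin{itemize}
\item $|\theta|\le1$, $\theta(C)=3$, and the sum of $\theta$ around any triangle has absolute value at most $3\cdot2^{-L}$;
\item every closed flow $\psi$ has $\psi(C)=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
We first define a simplicial complex on the vertices $(i,t)$, with $0\le i\le L$ and $t\in\mathbb Z_3$. Let $C_i$ be the cycle $(i,0),(i,1),(i,2)$. One face is the triangle $C_0$. For each $i\ge1$, writing $v_t=(i,t)$ and $u_t=(i-1,t)$, we add the faces
\[
\{v_t,u_{2t},u_{2t+1}\},\qquad\{v_t,u_{2t+1},u_{2t+2}\},\qquad\{v_t,v_{t+1},u_{2t+2}\}\qquad(t\in\mathbb Z_3).
\]
Define a flow by $\theta_0((i,t),(i,t+1))=2^{i-L}$ and $\theta_0(v_t,u_{2t+j})=j2^{i-1-L}$ for $j=0,1,2$. Its sum around each added face is $0$, while $\theta_0(C_0)=3\cdot2^{-L}$ and $\theta_0(C_L)=3$. If a flow $\psi_0$ has sum $0$ around every face, then
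\[
\psi_0(v_t,v_{t+1})=\psi_0(v_t,u_{2t})+\psi_0(u_{2t},u_{2t+1})+\psi_0(u_{2t+1},u_{2t+2})-\psi_0(v_{t+1},u_{2t+2}).
\]
Summing over $t$ gives $\psi_0(C_i)=2\psi_0(C_{i-1})$. Hence $\psi_0(C_L)=2^L\psi_0(C_0)=0$.

Let $\Gamma$ be the graph of the barycentric subdivision. Its three parts are the vertices, edges and triangular faces of the complex, and adjacency is containment. Let $C$ be the subdivision of $C_L$. Choose a vertex $\pi(S)$ in each simplex $S$, and put $\theta(S,S')=\theta_0(\pi(S),\pi(S'))$, read as $0$ if the two vertices coincide. The map $\pi$ sends a triangle of $\Gamma$ into a single face, which gives the first claim. If $\psi$ is closed on $\Gamma$, put $\psi_0(u,v)=\psi(\{u\},\{u,v\})+\psi(\{u,v\},\{v\})$. Adding up the six triangles inside a face shows that $\psi_0$ has sum $0$ around it. So $\psi(C)=\psi_0(C_L)=0$.
\end{proof}

Call the parts $\Gamma_1,\Gamma_2,\Gamma_3$. An edge has {\em type $j$} if it joins $\Gamma_j$ to $\Gamma_{j+1}$, with indices modulo $3$, and we direct it this way. In the next lemma a profile is a triple $x,y,z\in\{0,1\}^m$ whose sum is the all-ones vector.

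\begin{Lemma}\label{lem:embed}
There are $m=O(\log L)$ and functions $f_0,g_0,h_0:\{0,1\}^m\to\{-1,0,1\}$ whose zeros are in bijection with the edges of $\Gamma$ of types $1,2,3$ respectively, such that:
\begin{itemize}
\item at every profile, the values $f_0(x),g_0(y),h_0(z)$ either are all $0$ or include both $1$ and $-1$;
\item zeros $x,y,z$ of $f_0,g_0,h_0$ form a profile if and only if their edges form a triangle.
\end{itemize}
\end{Lemma}

\begin{proof}
We first give the vertices distinct labels in $\{0,1\}^d$, with $d=O(\log L)$, so that two distinct vertices are adjacent exactly when their labels have disjoint supports. We use an argument of Alon~\cite{Alon}. To generate one coordinate, mark each vertex independently with probability $1/2$, and give a $1$ to the marked vertices with no marked neighbor. Adjacent vertices never both get a $1$. Since degrees are bounded, two given non-adjacent vertices both get a $1$ with probability at least a positive constant. Likewise two given distinct vertices get different bits with probability at least a positive constant. A union bound shows that $O(\log L)$ independent coordinates suffice.

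A {\em test} is a triple of real functions, of $x$, of $y$ and of $z$ respectively. We will give an ordered list of tests with this property: at any profile where all entries of all earlier tests vanish, the entries of the next test sum to $0$. Let $f_0(x)$ be the sign of the first non-zero $x$-entry in the list, or $0$ if there is none. Define $g_0,h_0$ in the same way. The first claim follows, since the first test that does not vanish has both a positive and a negative entry.

Take $d$ groups of nine voters, numbered $1,\dots,9$ within each group. The list starts with the following tests for each group:
\[
\begin{array}{lll}
(x_1+x_2-1,&y_1+y_2,&z_1+z_2-1),\\
(x_3+x_4-1,&y_3+y_4-1,&z_3+z_4),\\
(x_5+x_6,&y_5+y_6-1,&z_5+z_6-1),\\
(x_7+x_1+x_3-1,&y_7-y_4,&z_7-z_2),\\
(x_8-x_3,&y_8+y_4+y_5-1,&z_8-z_6),\\
(x_9-x_1,&y_9-y_5,&z_9+z_6+z_2-1).
\end{array}
\]
Each of the first three sums to $0$ at every profile. When they vanish we have
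\begin{equation}\label{eq:shared}
x_1=z_2=:r,\qquad x_3=y_4=:s,\qquad y_5=z_6=:t,
\end{equation}
and then each of the last three sums to $0$.

Collecting the bits~(\ref{eq:shared}) over all groups gives vectors ${\bf r},{\bf s},{\bf t}\in\{0,1\}^d$. Let $\chi_j$ be the indicator of not being the label of a vertex in $\Gamma_j$. The list ends with
\[
(\chi_1({\bf r}),0,-\chi_1({\bf r})),\qquad(-\chi_2({\bf s}),\chi_2({\bf s}),0),\qquad(0,-\chi_3({\bf t}),\chi_3({\bf t})),
\]
where each entry reads the vector from its own argument, using the coordinates in~(\ref{eq:shared}).

The zeros of $f_0,g_0,h_0$ are the $0/1$ strings which in every group have the respective forms
\begin{align*}
x&=(r,\,1-r,\,s,\,1-s,\,0,\,0,\,1-r-s,\,s,\,r),\\
y&=(0,\,0,\,1-s,\,s,\,t,\,1-t,\,s,\,1-s-t,\,t),\\
z&=(1-r,\,r,\,0,\,0,\,1-t,\,t,\,r,\,t,\,1-t-r),
\end{align*}
with ${\bf r},{\bf s},{\bf t}$ labels from $\Gamma_1,\Gamma_2,\Gamma_3$. The first is a $0/1$ string exactly when ${\bf r}$ and ${\bf s}$ have disjoint supports, and similarly for the others. This gives the bijections with the edges. The strings of a triangle add up to the all-ones vector. Conversely, three zeros which form a profile satisfy~(\ref{eq:shared}), so their edges form a triangle.
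\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L$. Take the $m$ voters of Lemma~\ref{lem:embed} and $n$ further voters. Let $X_1=n^{-1/2}\sum_{i>m}(x_i-p_1)$, and define $X_2,X_3$ from $y,z$ in the same way. Then $X_1+X_2+X_3=0$. Let $f$ equal the value of $f_0$ on the first $m$ voters if this is non-zero. Otherwise these voters specify an edge $e$ of type $1$, and we put $f=\sgn(X_1+\theta(e))$, with $\sgn0=1$. Define $g$ and $h$ similarly. This gives an IIA constitution $F$.

A paradox requires that the first $m$ voters specify a triangle $e_1,e_2,e_3$, and that the three numbers $X_j+\theta(e_j)$ have the same sign. Their sum is at most $3\cdot2^{-L}$ in absolute value, so then $|X_1+\theta(e_1)|\le3\cdot2^{-L}$. By the central limit theorem, for large $n$ the probability of paradox is at most $c_12^{-L}$, where $c_1$ depends only on $\mu$.

Choose $\gamma=\gamma(\mu)>0$ so small that, for each $j$, the conditions $|u|\le1$, $u'\in[-\infty,\infty]$ and $|\Phi(u'/\nu_j)-\Phi(u/\nu_j)|\le2\gamma$ imply $|u'-u|\le1/4$. Let $p=\min_jp_j$. We claim that for all large $n$, every transitive IIA constitution $G$ has $\P[F\ne G]>\gamma p^m$.

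Suppose this fails for infinitely many $n$. For an edge $e$, let $F_e$ and $G_e$ be the functions of the last $n$ voters obtained from the corresponding pairwise functions of $F$ and $G$ by fixing the first $m$ inputs to the string of $e$. Triangles correspond to disjoint events of probability at least $p^m$. Therefore
\begin{equation}\label{eq:sum}
\sum_{{\rm triangles}\ T}\P[F_e\ne G_e\mbox{ for some }e\in T]\le\gamma.
\end{equation}
Apply Lemma~\ref{lem:reg} to the indicators $\one\{G_e=1\}$, with $\tau\to0$ so slowly that $|K|=o(\sqrt n)$. By Markov's inequality we can choose restrictions $\kappa$ for which all these indicators become diffuse and the sum in~(\ref{eq:sum}) is at most $2\gamma$.

Let $e$ have type $j$. Fixing $o(\sqrt n)$ voters does not change the limit law of $X_j$, so $\P[F_e^\kappa=1]\to\Phi(\theta(e)/\nu_j)$. Along a subsequence we may define a flow $\psi$ by
\[
\P[G_e^\kappa=1]\to\Phi(\psi(e)/\nu_j).
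\]
Every edge lies in a triangle, so the choice of $\gamma$ gives $|\psi(e)-\theta(e)|\le1/4$.

For a triangle $e_1,e_2,e_3$ the functions $G_{e_j}^\kappa$ are never all equal, and case (b) of Theorem~\ref{thm:tech} applies. The only affine relation between $x_i,y_i,z_i$ is that their sum is $1$. So $\ell_1=\sum w_i(x_i-p_1)$, $\ell_2=\sum w_i(y_i-p_2)$ and $\ell_3=\sum w_i(z_i-p_3)$ with the same weights $w_i$. Hence $\|\ell_j\|\to\lambda\nu_j$ for a single $\lambda>0$. By the central limit theorem $\psi(e_j)=\theta_j/\lambda$, where the $\theta_j$ are the constants of Theorem~\ref{thm:tech}. These sum to $0$, so $\psi$ is closed and $\psi(C)=0$. But $|\psi(C)-3|\le6/4$. This contradiction proves the claim.

Since $m=O(\log L)$, there is $c_2=c_2(\mu)>0$ with $\gamma p^m\ge L^{-c_2}$ for all $L\ge2$. Given a small $\eps$, take $L=\lfloor\eps^{-1/c_2}\rfloor$. Then $F$ has distance more than $\eps$ from every transitive IIA constitution, and $c_12^{-L}\le\exp(-\eps^{-c})$ with $c=1/(2c_2)$.
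\end{proof}

\section{The Characterization for Anonymous Constitutions}

We now prove Theorem~\ref{thm:anon}. Let $x^{ab}:D\to\{-1,1\}$ equal $1$ on the rankings that place $a$ above $b$.

\begin{Lemma}\label{lem:cycle}
If $x^{ab},x^{bc},x^{ca}$ are non-constant, define distinct signals, and satisfy a non-trivial affine relation on $D$, then $\{a,b,c\}$ is a Condorcet triple.
\end{Lemma}

\begin{proof}
The signals are pairwise disjoint, so all three coefficients of the relation are non-zero. After changing signs of coordinates they are positive, and the attained vectors form an antichain in $\{-1,1\}^3$. There are at least three such vectors, since on a two-point set all non-constant signals coincide. An antichain of this size is one of the two middle layers. So $(x^{ab},x^{bc},x^{ca})$ takes exactly three values, at pairwise Hamming distance two. They have the same product of coordinates. Of the four vectors with a given product, one is constant and does not come from a ranking. The other three are the rankings of a Condorcet cycle.
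\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Assume (i). By IIA, a pair which is ordered in the same way throughout $D$ has a constant outcome, so there is no such pair. Consider a triple in which each alternative is in the middle for some ranking in $D$. Its three signals are distinct. Indeed, $x^{ac}=x^{bc}$ would mean that $c$ is never in the middle, and $x^{ac}=-x^{bc}$ would mean that $c$ always is. Every $[0,1]$-valued function has $\sum_iI_i(h)\le1$, so a symmetric one has $I(h)\le1/n$. Along a subsequence, Theorem~\ref{thm:tech} therefore applies to the triple, and case (b) holds. The summands of $\ell_1,\ell_2,\ell_3$ belonging to some voter give a non-trivial affine relation. Lemma~\ref{lem:cycle} now gives (ii).

Assume (ii). Let $F_n$ compare $a$ and $b$ by the sign of
\[
S^{ab}=\sum_{i=1}^n\big(x^{ab}(\sigma_i)-\E x^{ab}\big),
\]
and break ties by one fixed ranking from $D$. This is anonymous and satisfies IIA. By the central limit theorem it ranks $a$ above $b$ with probability tending to $1/2$. If $c$ is never between $a$ and $b$, then $F_n$ compares $a$ and $b$ with $c$ in the same way, so the triple is not cyclic. On a Condorcet triple $S^{ab}+S^{bc}+S^{ca}=0$. Then either both signs occur, or all three comparisons follow the fixed ranking. So $F_n$ is transitive on $D$.
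\end{proof}

\section{Conclusion and Open Problems}

On any fixed domain of strict rankings, and under any $\alpha$-distribution, tolerating a sufficiently small probability of paradox yields only small perturbations of the constitutions that were already transitive. How small the probability must be depends strongly on the domain. It is polynomial in $\eps$ for uniformly random rankings, and exponentially small in a power of $1/\eps$, or smaller, once there is a Condorcet triple.

Our proof of Theorem~\ref{thm:main} uses compactness and gives no explicit $\delta$. We do not know whether $\delta=\exp(-\eps^{-C})$ always suffices, or whether a polynomial bound holds on every domain without a Condorcet triple. We also leave open the case of domains of weak orders which are not separated. There two comparisons can share part of their information, and the decay of correlations used in Lemma~\ref{lem:transfer} is lost.

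\begin{thebibliography}{99}

\bibitem{AF} Y.~Alekseev and Y.~Filmus. Approximate polymorphisms of predicates. arXiv:2506.12155, 2025.

\bibitem{Alon} N.~Alon. Covering graphs by the minimum number of equivalence relations. {\em Combinatorica} 6, 1986.

\bibitem{AFKS} N.~Alon, E.~Fischer, M.~Krivelevich and M.~Szegedy. Efficient testing of large graphs. {\em Combinatorica} 20, 2000.

\bibitem{Arrow} K.~Arrow. {\em Social Choice and Individual Values}. Second edition, Wiley, 1963.

\bibitem{Black} D.~Black. On the rationale of group decision-making. {\em J. Political Economy} 56, 1948.

\bibitem{Borell} C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. {\em Z. Wahrsch. Verw. Gebiete} 70, 1985.

\bibitem{BG} J.~Brakensiek and V.~Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. {\em SIAM J. Comput.} 50, 2021.

\bibitem{Gendler} G.~Gendler. Condorcet cycle elections with influential voting blocs. arXiv:2409.12340, 2024.

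\bibitem{Jones} C.~Jones. A noisy-influence regularity lemma for Boolean functions. arXiv preprint, 2016.

\bibitem{Kalai} G.~Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. {\em Adv. in Appl. Math.} 29, 2002.

\bibitem{Keller} N.~Keller. A tight quantitative version of Arrow's impossibility theorem. {\em J. Eur. Math. Soc.} 14, 2012.

\bibitem{Maskin} E.~Maskin. Borda's rule and Arrow's independence condition. {\em J. Political Economy} 133, 2025.

\bibitem{Mossel09} E.~Mossel. Arrow's impossibility theorem without unanimity. arXiv:0901.4727, 2009.

\bibitem{Mossel12} E.~Mossel. A quantitative Arrow theorem. {\em Probab. Theory Related Fields} 154, 2012.

\bibitem{MN} E.~Mossel and J.~Neeman. Robust optimality of Gaussian noise stability. {\em J. Eur. Math. Soc.} 17, 2015. arXiv:1210.4126.

\bibitem{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. {\em Ann. of Math.} 171, 2010.

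\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz and A.~Sen. On reverse hypercontractivity. {\em Geom. Funct. Anal.} 23, 2013.

\bibitem{MT} E.~Mossel and O.~Tamuz. Complete characterization of functions satisfying the conditions of Arrow's theorem. {\em Soc. Choice Welf.} 39, 2012.

\bibitem{Sen} A.~K.~Sen. A possibility theorem on majority decisions. {\em Econometrica} 34, 1966.

\end{thebibliography}
\end{document}
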